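# The Logarithmic Gap between Antithetic Markov Chain Sampling and the Best Nonnegative Unbiased Path Sampler

Claude

*Autonomous unpublished manuscript*

## Abstract

*Antithetic Markov chain sampling* (AMCS) estimates a normalizing constant by running two chains from a proposal point, stopping each with a memoryless acceptance function, and averaging. We determine how much can be gained by changing everything except the transition kernels. We assume that the kernels have densities and preserve the proposal, and that the importance weights have finite variance. A competitor may start many non-branching paths, stop them using the entire history, and return any nonnegative estimate, provided it is unbiased for every kernel and integrand. Samplers are compared by expected cost times second moment. If a competitor beats importance sampling by a factor $G$ on some instance, then an acceptance function built from its visit density brings AMCS within a factor $O(\log(2+G))$ of it. An example shows that the logarithm is necessary. It becomes an absolute constant when the kernel is reversible. It also becomes a constant, for every kernel, if each chain runs to its second rejection and the points are reweighted.

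## 1 Introduction

Our subject is the Monte Carlo estimation of a normalizing constant

$$\mathcal Z\doteq\int\hat\pi(x)\,dx=\int w(x)\pi_0(x)\,dx,$$

where $\pi_0$ is a proposal density on $\mathbb R^d$ and $w\doteq\hat\pi/\pi_0\ge0$ is the importance weight. Importance sampling averages $w$ over independent draws from $\pi_0$. When $w$ is peaked, most of these draws are wasted.

The AMCS method of Neufeld, Bowling and Schuurmans [11] spends more evaluations near the peaks. From each draw it runs two Markov chains in opposite directions, stops each at its first rejected move, and averages over the accepted points. They prove that the estimate is unbiased and that, for a locally uniform proposal, its variance per draw is at most that of importance sampling.

This design is restrictive. A stopping decision sees only the current move, all accepted points count equally, and different draws do not communicate. We ask what these restrictions cost on a given integrand with given kernels.

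For an unbiased estimate $Y$ that uses $\delta$ evaluations on average, define its *work* by

$$W\doteq\delta\,\mathbb E[Y^2].$$

Averaging independent copies reaches relative variance one with at most $W/\mathcal Z^2$ expected evaluations. Conversely, an estimate with relative variance at most one has $\delta\ge W/(2\mathcal Z^2)$. So the least possible work determines, within a factor two, the cost of estimating $\mathcal Z$ to that accuracy. Also, whenever $\mathbb V(Y)\ge\mathcal Z^2$, work is within a factor two of the cost-adjusted variance $\delta\,\mathbb V(Y)$ used in [11]. Importance sampling has work $W_{IS}\doteq\mathbb E_{\pi_0}[w^2]$, and we call $G\doteq W_{IS}/W$ the *speed-up*.

In this work we take kernels that have densities and preserve $\pi_0$, and we assume $W_{IS}<\infty$. We compare AMCS with all nonnegative, non-branching samplers that, like AMCS, are unbiased whatever the kernels and the integrand (Definition 1). The results are as follows.

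- On every instance, AMCS can match the work of any such sampler within a factor $O(\log(2+G))$, using at most seven evaluations per draw on average (Theorem 1).
- For reversible kernels the factor is an absolute constant (Theorem 2).
- For all kernels, a small modification of AMCS achieves an absolute constant (Theorem 3).
- On a family of peaked integrands with $G\to\infty$, every acceptance function loses a factor of order $\log G$, both in work and in cost-adjusted variance (Theorem 4).

The constants do not depend on the dimension or on mixing times. We have not optimized them.

**Notation** We write $\mathbb I\{\cdot\}$ for an indicator, $\mathbb E[U;A]$ for $\mathbb E[U\,\mathbb I\{A\}]$, and $\log_+$ for $\max(\log,0)$. The symbol $\pi_0$ also denotes the proposal measure, and $\pi_0(f)\doteq\int f\pi_0$. A *block* is a finite integer interval $B=[s,t]$. Its length is $m=|B|$. Along a path $(X_j)$, its mass is $w(B)\doteq\sum_{j\in B}w(X_j)$ and its mean is $\bar w(B)\doteq w(B)/m$.

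## 2 Background and Related Work

We first recall AMCS. An *instance* consists of a weight function $w\ge0$ with $\pi_0(w)<\infty$ and a transition density $K_+$ that preserves $\pi_0$. The negative kernel $K_-$ is the time reversal of $K_+$. Drawing $X_0\sim\pi_0$ and running $K_+$ forward and $K_-$ backward gives a stationary Markov chain $X=(X_j)_{j\in\mathbb Z}$, which we call a *path*.

The joint symmetry condition of [11] then says that the acceptance functions satisfy $A_+(x,x')=A_-(x',x)\doteq A(x,x')$. Given the path, *cut* each edge $(j,j+1)$ independently with probability $1-A(X_j,X_{j+1})$. Call the resulting components *clusters*. AMCS reveals the cluster $C$ of $0$ and the two rejected points next to it, so

$$Y_{AMCS}=\bar w(C),\qquad \delta_{AMCS}=\mathbb E|C|+2 .$$

When $\pi_0$ is constant along accepted moves, as in the variance analysis of [11], this is their estimator (9).[^1]

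[^1]: Under that assumption every jointly symmetric pair fits this description. Let $d_\pm(x)$ be the probabilities of rejecting a move from $x$, and complete $K_+A_+$ to a $\pi_0$-preserving kernel by adding $d_+(x)d_-(x')\pi_0(x')/\pi_0(d_-)$. Our comparisons then refer to the completed kernel.

Unbiasedness is a case of the *mass-transport principle* [10], which we use throughout: if the law of a random array $f(i,j)\ge0$ is invariant under shifting both indices, then $\mathbb E\sum_jf(0,j)=\mathbb E\sum_if(i,0)$.

The cluster average appears earlier in Thompson's adaptive cluster sampling [14]. Later methods that reweight points along trajectories include non-equilibrium importance sampling [12], NEO [13] and integrator snippets [1]. Cao and Vanden-Eijnden [3] construct flows for which the first of these has zero variance. These works analyze particular families of estimators. Lower bounds on sample size are known for independent draws from the proposal [4, 2]. We know of no earlier comparison with all adaptive stopping rules and nonnegative unbiased estimators on a given Markov kernel.

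The closest results in form are those of Cohen and Kaplan [6] and Cohen [5]. For fixed coordinated or monotone sampling schemes, they construct nonnegative unbiased estimators whose second moment is within a constant of the optimum on all data. Our Lemma 1 adapts their observation that such an estimator is constrained by the smallest value consistent with what it has seen. Here the sampling scheme is also optimized. Deriving a memoryless rule from the occupation measure of a general rule is a classical idea in Markov decision processes [7]. That construction preserves additive costs, but a second moment is not additive along a path.

## 3 Competing with Arbitrary Samplers

We compare AMCS with the following class.

**Definition 1.** *A* sampler *has access to independent paths $X^{(1)},X^{(2)},\dots$ and to an independent random seed. At each step it does one of three things:*

1. *it starts the next path, revealing its point of index $0$;*
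2. *it reveals one more point at either end of a started path;*
3. *it halts and returns $Y\ge0$.*

*Each revealed point costs one unit and comes with its value of $w$. Decisions are measurable functions of the seed and of everything revealed. If the sampler never halts, $Y\doteq0$. The sampler is* valid *if $\mathbb E[Y]\le\mathcal Z$ on every instance, with equality whenever it halts almost surely.*

AMCS is valid. The definition also allows nonlinear estimates, pilot runs, and adaptive allocation of effort between paths. A valid sampler may be designed with full knowledge of the instance on which it will be judged.

**Assumption 1.** *An instance with $0<W_{IS}<\infty$ is fixed, together with a valid sampler whose expected cost $\delta$ and work $W$ on that instance are finite.*

This assumption holds throughout the section. Define the sampler's *visit density* $p$ by

$$\delta\,\pi_0(fp)=\mathbb E\sum_{x\text{ revealed}}f(x)\qquad\text{for all measurable }f\ge0.\tag{1}$$

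It exists because every point of every path has law $\pi_0$. Clearly $\pi_0(p)=1$.

### 3.1 Unbiasedness

We use validity only through one consequence. If a part of the path carries some of the integral, then runs that see this part must contribute at least that much to $\mathbb E[Y]$.

**Lemma 1.** *Let $(g_j)$ be nonnegative marks such that $(X_j,g_j)_{j\in\mathbb Z}$ is stationary. Run the sampler on independent copies of this marked path, independent of the seed, with the marks hidden. If $g^*$ is the largest mark on a revealed point, then*

$$\mathbb E[w(X_0)g_0]\le\mathbb E[Yg^*].$$

(The proof, in Appendix A, encodes the marks in the fine structure of another instance and sets the integrand to zero where they are large.)

By the Cauchy–Schwarz inequality,

$$\mathbb E[w(X_0)g_0]^2\le\mathbb E[Y^2]\;\mathbb E[(g^*)^2].\tag{2}$$

### 3.2 Variance Analysis

Fix a $\pi_0$-integrable function $r\ge p$. We study the acceptance function

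$$A(x,x')\doteq\frac{r(x)+r(x')}{1+r(x)+r(x')}.\tag{3}$$

It cuts the edge $(j,j+1)$ with probability $1/R_j$, where $R_j\doteq1+r(X_j)+r(X_{j+1})$ is the *scale* of the edge. For a block $B=[s,t]$ put

$$R_-\doteq R_{s-1},\qquad R_+\doteq R_t,\qquad H\doteq\max(m,R_-,R_+),\qquad\Lambda\doteq H/m.$$

Given the path, the probability that $B$ is a cluster is

$$\gamma(B)\doteq\frac1{R_-R_+}\prod_{j=s}^{t-1}\Big(1-\frac1{R_j}\Big).$$

For a shift-covariant function $f\ge0$ of blocks, let $\langle f\rangle\doteq\mathbb E\sum_{t\ge0}f([0,t])$ be its sum per unit length. As with expectations, a condition after a semicolon restricts the sum. By mass transport, anchoring the right end at $0$ gives the same value, and

$$\mathbb E\sum_{B\ni0}f(B)=\langle mf\rangle,\qquad \mathbb E\Big[w(X_0)\sum_{B\ni0}f(B)\Big]=\langle w(B)f\rangle .$$

In particular,

$$\mathbb E[Y_{AMCS}^2]=\langle\gamma\,w(B)^2/m\rangle.\tag{4}$$

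Thus AMCS shares the mass of a cluster among its $m$ possible starting points. The next lemma shows that the competitor reaches a block from at most $3H$ starting points per unit cost, on average. Call a function of blocks *local* if it depends only on the tuple $(X_{s-1},\dots,X_{t+1})$.

**Lemma 2.** *Let $\alpha\ge0$ be local. The sum of $\alpha(B)$ over all paths and all blocks containing a revealed point has expectation at most $3\delta\langle\alpha H\rangle$.*

(Appendix B derives this from the Markov property and Eq. (1).)

Combining Lemma 2 with Eq. (2) gives lower bounds on the competitor's work.

**Lemma 3.** *We have*

$$\langle\gamma\,w(B)^2/H\rangle\le3W.\tag{5}$$

*Moreover, for $\beta=\gamma R_-$ or $\beta=\gamma R_+$, and every $\lambda\ge1$,*

$$\langle\beta\,\bar w^2;\ \Lambda\le\lambda\rangle\le\min(1200\,\lambda W,\ 4W_{IS}).\tag{6}$$

(Both bounds in terms of $W$ come from a suitable choice of marks; see Appendix C.)

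The summands in Eq. (4) and Eq. (5) differ by the factor $\Lambda$. So AMCS can fall behind only on short clusters that end at an unlikely cut. Eq. (6) controls these clusters at all lengths simultaneously.

### 3.3 Parameterization

We next bound the cost of Eq. (3).

**Lemma 4.** *On every instance, the acceptance function (3) gives $\mathbb E|C|\le1+4\pi_0(r)$.*

(The argument, given in Appendix D, uses only stationarity.)

Choosing $r=p$ gives the first comparison.

**Theorem 1.** *Under Assumption 1, AMCS with acceptance function (3) and $r=p$ satisfies*

$$\delta_{AMCS}\le7,\qquad\mathbb E[Y_{AMCS}^2]\le2403\,(1+\log_+G)\,W,$$

*where $G=W_{IS}/W$.*

*Proof.* The cost bound is Lemma 4. Split Eq. (4) according to which of $m,R_-,R_+$ equals $H$. Blocks with $H=m$ contribute at most $3W$, by Eq. (5). If $H=R_\pm$, then $\gamma\,w(B)^2/m=\beta\bar w^2/\Lambda$ with $\beta=\gamma R_\pm$. By Eq. (6), each of these two cases contributes at most

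$$\langle\beta\bar w^2/\Lambda\rangle=\int_1^\infty\langle\beta\bar w^2;\Lambda\le\lambda\rangle\frac{d\lambda}{\lambda^2}\le1200\,W(1+\log_+G).\qquad\square$$

For reversible kernels, a smoothed version of $p$ does better.

**Theorem 2.** *There is an absolute constant $c$ with the following property. Under Assumption 1, if $K_+=K_-$, then for some $r\ge p$ the acceptance function (3) gives $\delta_{AMCS}\le9$ and $\mathbb E[Y^2_{AMCS}]\le cW$.*

(Appendix E constructs $r$ from an obstacle problem and shows that the sums in Eq. (4) and Eq. (5) are then comparable.)

### 3.4 Removing the Logarithm

Since the loss comes from unlikely cuts, we let each cluster share its mass across the less likely of its two cuts. The *pool* $P(C)$ of a cluster $C$ is its union with the adjacent cluster on the left if $R_-(C)\ge R_+(C)$, and with the one on the right otherwise.

**Algorithm 1** Pooled AMCS

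1. Draw $X_0\sim\pi_0$.
2. Run the positive chain, cutting edges according to Eq. (3). Continue through the first cut and stop at the second.
3. Do the same with the negative chain.
4. Return $Y_P\doteq\sum_{C:\,0\in P(C)}w(C)/|P(C)|$.

The algorithm reveals three consecutive clusters and the scales of all their boundary edges. This determines every pool that contains $0$.

**Theorem 3.** *Under Assumption 1, Algorithm 1 with $r=p$ is a valid sampler. Its expected cost is at most $17$, and $\mathbb E[Y_P^2]\le22000\,W$.*

*Proof.* Let $C'$ be the right neighbor of the cluster $C$. By mass transport, the expected length of the right neighbor of the cluster of $0$ is the sum of $|C||C'|$ per unit length. Since $|C||C'|\le(|C|^2+|C'|^2)/2$, this is at most the expected length of the cluster of $0$. The same holds on the left. By Lemma 4, the expected cost is at most $3\cdot5+2$ on every instance. Each cluster distributes exactly its own mass over its pool, so mass transport also gives $\mathbb E[Y_P]=\mathcal Z$ on every instance.

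The sum defining $Y_P$ has at most three terms. Hence $\mathbb E[Y_P^2]$ is at most three times the sum per unit length, over clusters, of $w(C)^2/|P(C)|$.

Consider the clusters pooled to the left. Write $m=|C|$ and $M=|P(C)|$. Let $R',R,R''$ be the scales of the left, middle and right cuts of the pool, so that $R\ge R''$. There are three cases.

*(i) $R\le M$.* Then $H(C)\le M$. These clusters contribute at most $3W$, by Eq. (5).

*(ii) $R>M$ and $R'\ge R$.* Then $H(C)=R$. Condition on the path and on $C$ being a cluster. The probability that its left neighbor has length $k$ and that $R'\ge R$ is at most $1/R$. Also

$$\sum_{k\ge1:\ m+k<R}\frac1{m+k}\le\log\Lambda(C)\le\Lambda(C)^{1/2}.$$

With $\beta=\gamma R_-$, these clusters therefore contribute at most

$$\langle\beta\bar w^2\Lambda^{-3/2}\rangle=\frac32\int_1^\infty\langle\beta\bar w^2;\Lambda\le\lambda\rangle\,\lambda^{-5/2}d\lambda\le3600\,W.$$

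*(iii) $R>M$ and $R'<R$.* Put $B=P(C)$, so that $R\ge H(B)\ge M\ge2$. Given the path, the probability that $B$ consists of exactly two clusters, split at the edge $(j,j+1)$, is $\gamma(B)/(R_j-1)$. Summing over interior edges with $R_j\ge H(B)$ gives at most

$$\gamma(B)\frac{M-1}{H(B)-1}\le\gamma(B)\frac M{H(B)}.$$

Since $w(C)\le w(B)$, these clusters contribute at most $3W$, again by Eq. (5).

Clusters pooled to the right are treated symmetrically. Altogether $\mathbb E[Y_P^2]\le3\cdot2\cdot3606\,W$. $\square$

## 4 A Peaked Integrand That Attains the Gap

Let $\pi_0$ be uniform on $[0,1]$ and let $b\ge40$ be an integer. Divide $[0,1]$ into a *peak* $D_2$ of length $b^{-3}$, a *corridor* $D_1$ of length $b^{-1}$, and a *plateau* $D_0$ of length $1-\eta$, where $\eta\doteq b^{-1}+b^{-3}\le2/b$. Let $w=b^3$ on the peak and $w=0$ elsewhere. Then $\mathcal Z=1$ and $W_{IS}=b^3$.

The kernel $K_+$ chooses a region as follows and then draws a uniform point in it.

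- From $D_0$, it moves to $D_1$ with probability $\theta\doteq b^{-3}/(1-\eta)$, and otherwise stays in $D_0$.
- From $D_1$, it moves to $D_2$ with probability $b^{-2}$, and otherwise stays in $D_1$.
- From $D_2$, it moves to $D_0$.

Each of the three flows between regions equals $b^{-3}$, so $\pi_0$ is preserved.

The peak arrives without warning at the end of a long corridor. To limit its cost, AMCS must cut the corridor, and some cuts fall just before the peak. The next lemma quantifies this for all acceptance functions, including those that use the positions within the regions.

**Lemma 5.** *On this instance, every acceptance function with $\kappa\doteq\mathbb E|C|<\infty$ satisfies*

$$\mathbb E[Y_{AMCS}^2]\ge\frac{b^2\log(2b/5)}{32\,\kappa},\qquad\mathbb V(Y_{AMCS})\ge\Big(\frac8b+\frac{32\kappa}{b^3}\Big)^{-1}.$$

(The first bound uses the monotonicity of a stationary age distribution. The second is a sequential Cramér–Rao argument in the manner of [15]. Both are proved in Appendix F.)

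**Theorem 4.** *On this instance some valid sampler has $\delta\le5$ and $W\le10b^2$. In contrast, AMCS with the kernels $K_\pm$ and any jointly symmetric acceptance functions of finite expected cost has*

$$\delta_{AMCS}\,\mathbb V(Y_{AMCS})\ge\frac{b^2\log(2b/5)}{64}.$$

*Proof.* We begin with the sampler. If $X_j\in D_2$, let $J_j$ consist of $j$ and the unbroken run of corridor points just before it, keeping only the last $b$ of those. Otherwise let $J_j=\{j\}$. Return

$$Y=\sum_{j:\,0\in J_j}w(X_j)/|J_j|.$$

By mass transport this is unbiased on every instance. If $X_0\in D_0$, no further point is needed. Otherwise $X_{-b},\dots,X_b$ suffice. Hence $\delta\le1+2b\eta\le5$.

On our instance at most one term of $Y$ is nonzero. The run before a peak is shorter than $b$ with probability at most $1/b$. Therefore

$$\mathbb E[Y^2]=b^3\,\mathbb E\big[1/|J_0|\ \big|\ X_0\in D_2\big]\le2b^2.$$

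For AMCS, note that $\delta_{AMCS}\ge\kappa$. If $\kappa\ge b^2$, the second bound of Lemma 5 gives $\kappa\mathbb V(Y_{AMCS})\ge b^3/40$, which suffices. If $\kappa<b^2$, it gives $\mathbb V(Y_{AMCS})\ge b/40\ge\mathcal Z^2$. The variance is then at least half the second moment, and the first bound applies. $\square$

This sampler has $1\le W\le10b^2$, so its speed-up lies between $b/10$ and $b^3$. The factor in Theorem 1 therefore has the right order.

## 5 Conclusion

For proposal-preserving kernels with densities, the largest factor by which a valid sampler with large speed-up $G$ can reduce the work of the best AMCS estimator is of order $\log G$. An unbounded loss requires a non-reversible kernel, and pooling adjacent clusters removes it. Up to an absolute constant, optimizing over all valid samplers thus reduces to choosing one density $p$ in Algorithm 1.

The results do not say how to learn a good $p$ for an unknown integrand. They do not cover branching paths or estimates that can be negative. The upper bounds concern work, so they do not exclude larger gains in cost-adjusted variance by samplers whose variance per run is far below $\mathcal Z^2$.

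## Appendix

### A Proof of Lemma 1

Fix $y>0$ and let $\varepsilon_j=\mathbb I\{g_j>y\}$. We show that

$$\mathbb E[Y;\,g^*\le y]\le\mathbb E[w(X_0);\,\varepsilon_0=0].\tag{7}$$

Subtracting this from $\mathbb E[Y]=\mathbb E[w(X_0)]$ and integrating over $y$ proves the lemma.

Fix $n$. Consider arrays of points $x^{(i)}_j$ and bits $e^{(i)}_j$, with $i\le n$ and $|j|\le n$. Feed the sampler these points with the weights $w(x^{(i)}_j)$. Let $\Phi(x,e)$ be the expectation over the seed of $\min(Y,n)$, restricted to the event that the sampler halts inside the array and reveals only points with bit $0$. By monotone convergence, it suffices to bound $\mathbb E\,\Phi(X,\varepsilon)$ by the right side of Eq. (7).

*A finite chain.* Let $\mathcal P_1,\mathcal P_2,\dots$ be successively finer finite partitions of $\mathbb R^d$ that generate the Borel sets. Fix $k$, and let $\sigma_j$ be the pair formed by the $\mathcal P_k$-cell of $X_j$ and the bit $\varepsilon_j$.

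Let $(\xi_j)$ be the stationary finite Markov chain whose consecutive pairs have the same law as consecutive pairs of the words $(\sigma_j,\dots,\sigma_{j+2n})$. Consecutive words overlap. So on any window of length $2n+1$, the first letters of the $\xi_j$ have the same law as $(\sigma_j)$. For a word $\xi$ of probability $\rho(\xi)>0$, write $(D(\xi),e(\xi))$ for its first letter.

*An auxiliary instance.* We make $\xi$ a function of the state by a purification argument of the kind used in [8]. Fix $l\ge k$. For every $D\in\mathcal P_k$ of positive measure, split each $\mathcal P_l$-cell inside $D$ among the words with $D(\xi)=D$, in $\pi_0$-proportions $\rho(\xi)/\pi_0(D)$. This is possible because $\pi_0$ has no atoms. It produces disjoint sets $F_\xi$ with $\pi_0(F_\xi)=\rho(\xi)$.

Given $(\xi_j)$, draw $X'_j\sim\pi_0(\cdot\mid F_{\xi_j})$ independently. Since $X'_j$ determines $\xi_j$, the process $X'$ is a stationary Markov chain with marginal $\pi_0$ and a transition density. Let $F$ be the union of the $F_\xi$ with $e(\xi)=0$. A run that reveals only points of $F$ is the same under the weights $w$ and $w\mathbb I_F$. Validity on the instance with paths $X'$ and weights $w\mathbb I_F$ therefore gives

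$$\mathbb E\,\Phi(X',e(\xi))\le\pi_0(w\mathbb I_F).\tag{8}$$

*Limits.* The laws $\pi_0(\cdot\mid F_\xi)$ and $\pi_0(\cdot\mid D(\xi))$ agree on $\mathcal P_l$. Their densities with respect to $\pi_0$ are at most $1/\rho(\xi)$, uniformly in $l$. Every function integrable under a finite product of copies of $\pi_0$ is an $L^1$ limit of functions constant on products of cells. Hence, letting $l\to\infty$, we may replace the first law by the second on both sides of Eq. (8). This yields

$$\sum_e\int\Phi(x,e)f_e^{(k)}(x)\,d\pi_0^{\otimes}\le\pi_0(w\,q^{(k)}).$$

Here $f_e$ is the density, with respect to the product measure $\pi_0^\otimes$, of the original array of points on the event $\{\varepsilon=e\}$. It exists because $K_+$ has a density. Also $q(x)=\mathbb P(\varepsilon_0=0\mid X_0=x)$, and the superscript $(k)$ denotes averaging over products of $\mathcal P_k$-cells.

As $k\to\infty$, martingale convergence gives $f_e^{(k)}\to f_e$ in $L^1$ and $q^{(k)}\to q$ boundedly almost everywhere. Since $\Phi$ is bounded and $w$ is integrable, the required bound follows. $\square$

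### B Proof of Lemma 2

Whether path $i$ is started does not depend on $X^{(i)}$, and the expected number of started paths is at most $\delta$. So blocks containing the index $0$ contribute at most $\delta\langle\alpha m\rangle$.

A block $[s,t]$ of path $i$ with $s\ge1$ contains a revealed point exactly when $X^{(i)}_s$ is revealed. That event is determined by the seed, the other paths, and $(X^{(i)}_j)_{j\le s-1}$. It also implies that $X^{(i)}_{s-1}$ is revealed. Put

$$a(x)=\mathbb E\Big[\sum_{t\ge1}\alpha([1,t])\ \Big|\ X_0=x\Big].$$

By locality, the Markov property and Eq. (1), these blocks contribute at most

$$\mathbb E\sum_{x\text{ revealed}}a(x)=\delta\,\pi_0(ap)=\delta\langle\alpha\,p(X_{s-1})\rangle\le\delta\langle\alpha R_-\rangle.$$

Symmetrically, blocks with $t\le-1$ contribute at most $\delta\langle\alpha R_+\rangle$. Finally, $m+R_-+R_+\le3H$. $\square$

### C Proof of Lemma 3

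In both parts we restrict attention to blocks with $m\le n$ and let $n\to\infty$ at the end. The quantities $\Sigma$ below are then finite, because $W_{IS}<\infty$.

*Proof of Eq. (5).* Let $\Sigma=\langle\gamma\,w(B)^2/H\rangle$ and take

$$g_j=\sum_{B\ni j}\gamma(B)\,w(B)/H(B).$$

Then $\mathbb E[w(X_0)g_0]=\Sigma$. Since $\sum_{B\ni j}\gamma(B)\le1$, Jensen's inequality gives $g_j^2\le\sum_{B\ni j}\gamma\,w(B)^2/H^2$. Lemma 2 gives $\mathbb E[(g^*)^2]\le3\delta\Sigma$. By Eq. (2), $\Sigma^2\le3W\Sigma$.

*Proof of Eq. (6).* By symmetry take $\beta=\gamma R_-$. Then $\beta([s,t])$ is the conditional probability that the first cut to the right of $s$ is $(t,t+1)$. Consequently

$$\sum_{t\ge s}\beta([s,t])\le1\qquad\text{for every }s.\tag{9}$$

Wiener's dominated ergodic theorem [9, §1.6] states that every stationary sequence $(U_j)$ satisfies $\mathbb E\sup_{m\ge1}\big(m^{-1}\sum_{j=0}^{m-1}U_j\big)^2\le4\,\mathbb E[U_0^2]$. With Eq. (9), this gives the bound $4W_{IS}$.

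Now let $\Sigma=\langle\beta\bar w^2;\Lambda\le\lambda\rangle$. Given the path, select each block independently with probability $\alpha=\beta\,\mathbb I\{\Lambda\le\lambda\}/m$. Let $g_j$ be the largest mean of a selected block containing $j$, or $0$ if there is none. Bounding a maximum by a sum and applying Lemma 2,

$$\mathbb E[(g^*)^2]\le3\delta\langle\alpha\bar w^2H\rangle\le3\delta\lambda\Sigma.\tag{10}$$

For $y>0$, let $N_y$ count the selected blocks that contain $0$ and have mean above $y$. Its expectation is $\nu_y=\langle\alpha m;\bar w>y\rangle$, and $\int_0^\infty y\,\nu_y\,dy=\Sigma/2$.

A block $B'$ that meets $B$ and is no longer than $B$ has fewer than $2|B|$ possible left ends. It also satisfies $\alpha(B')|B\cap B'|\le\beta(B')$. Ordering pairs of blocks by length and using Eq. (9), we get

$$\mathbb E[N_y^2]\le\nu_y+2\Big\langle\alpha(B)\sum_{|B'|\le|B|}\alpha(B')|B\cap B'|;\ \bar w(B)>y\Big\rangle\le5\nu_y .$$

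By Cauchy–Schwarz, $\mathbb P(g_0>y)=\mathbb P(N_y>0)\ge\nu_y/5$.

Next, let $U$ be the union of the selected blocks inside $[1,T]$ with mean above $y$. A minimal subfamily with the same union covers each point at most twice. Hence $\sum_{j\in U}w(X_j)\ge y|U|/2$. Within $[1,T]$, the set $U$ agrees with $\{j:g_j>y\}$ except within distance $n$ of the ends. Taking expectations, dividing by $T$ and letting $T\to\infty$ gives

$$\mathbb E[w(X_0);\,g_0>y]\ge\frac y2\,\mathbb P(g_0>y)\ge\frac{y\,\nu_y}{10}.$$

Integrating over $y$ yields $\mathbb E[w(X_0)g_0]\ge\Sigma/20$. By Eqs. (2) and (10), $\Sigma^2/400\le3\lambda W\Sigma$. $\square$

### D Proof of Lemma 4

Let $\ell_j$ be the expected number of indices $i\ge j$ in the cluster of $j$, given the path. First suppose that the scales are bounded, so that $\ell_j$ is bounded too. We have

$$\ell_0=\frac1{R_0}\cdot R_0+\Big(1-\frac1{R_0}\Big)\ell_1 .$$

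By convexity, $\ell_0^2\le R_0+(1-1/R_0)\ell_1^2$. Stationarity then gives $\mathbb E[\ell_1^2/R_0]\le\mathbb E[R_0]$. By Cauchy–Schwarz,

$$\mathbb E[\ell_1]^2\le\mathbb E[\ell_1^2/R_0]\,\mathbb E[R_0]\le\mathbb E[R_0]^2.$$

For unbounded scales, apply this to $\min(R_j,n)$ and use monotone convergence. The same bound holds to the left, so $\mathbb E|C|\le2\mathbb E[R_0]-1=1+4\pi_0(r)$. $\square$

### E Proof of Theorem 2

Write $K=K_+=K_-$. This operator is self-adjoint with respect to $\pi_0$.

*Step 1: there is $r\ge p$ with $\pi_0(r)\le3/2$ and $Kr\le r+1$.*

Every revealed point is either a starting point or is generated by $K$ from a revealed neighbor. Each revealed point generates at most one other, except that a starting point may generate two. By Eq. (1), $\pi_0(fp)\le2\pi_0(f)+\pi_0(p\,Kf)$ for all $f\ge0$. Thus $p-Kp\le2$ almost everywhere.

For bounded $f$ and integrable $h$, put

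$$\mathcal E(f,h)=\pi_0\big(f\,(h-Kh)\big)=\tfrac12\mathbb E\big[(f(X_1)-f(X_0))(h(X_1)-h(X_0))\big].$$

For $p_n=\min(p,n)$ we get $\mathcal E(p_n,p_n)\le\mathcal E(p_n,p)\le2$.

Iterating $f\mapsto\max(p_n,Kf-1)$ from $p_n$ gives an increasing sequence. Its limit $r_n\le n$ satisfies $r_n=\max(p_n,Kr_n-1)$. Wherever $r_n>p_n$ we have $r_n-Kr_n=-1$. Therefore

$$\pi_0(r_n-p_n)=\mathcal E(p_n,r_n)-\mathcal E(r_n,r_n)\le\tfrac14\mathcal E(p_n,p_n)\le\tfrac12 .$$

The functions $r_n$ increase with $n$, and their limit $r$ has the stated properties. Lemma 4 now gives $\delta_{AMCS}\le9$.

*Step 2: a quadratic form.*

Let $(\tau,\tau+1)$ be the first cut with $\tau\ge0$. For $0<u\le1$ define

$$\varphi_u(x)=\mathbb E_x\big[e^{-u\tau}\big],\qquad\psi_u(x)=\mathbb E_x\big[e^{-u(\tau+R_\tau)}\big],$$

where the subscript means $X_0=x$. The operator $T$ with density $K(x,x')A(x,x')$ is a self-adjoint contraction on $L^2(\pi_0)$. For bounded $f$ set

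$$N_u(f)^2=\sum_{k\in\mathbb Z}e^{-u|k|}\,\pi_0\big(wf\;T^{|k|}(wf)\big).$$

The operator in this form is $(I+e^{-u}T)(I-e^{-u}T)^{-1}$, which is bounded and positive semidefinite. So $N_u$ is a seminorm. For $f\ge0$, the value $N_u(f)$ increases with $f$ and decreases with $u$. Expanding $w(B)^2$ and using the Markov property,

$$N_u(\varphi_u)^2=\big\langle\gamma\,w(B)^2e^{-u(m-1)}\big\rangle,\qquad N_u(\psi_u)^2=\big\langle\gamma\,w(B)^2e^{-u(m-1+R_-+R_+)}\big\rangle .$$

We have $\int_0^1e^{-u(m-1)}du\ge1/m$ and $m-1+R_-+R_+\ge H$. So Eqs. (4) and (5) give

$$\mathbb E[Y_{AMCS}^2]\le\int_0^1N_u(\varphi_u)^2du,\qquad\int_0^1N_u(\psi_u)^2du\le3W.\tag{11}$$

*Step 3: if $r(x)\le1/u$, then $\psi_u(x)\ge c_0\doteq\frac12(1-e^{-1/9})e^{-20}$.*

Let $n=\lceil1/u\rceil\le2/u$. For $k\le n$, the process $r(X_k)+n-k$ is a nonnegative supermartingale whose initial value is at most $2n$. With probability at least $1/2$ it stays below $4n$, and then $R_k\le9n$ for all $0\le k<n$. Given such a path, one of these $n$ edges is cut with probability at least $1-e^{-1/9}$. In that case $u(\tau+R_\tau)\le10un\le20$.

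*Step 4: comparison.*

Put $u_i=2^{-i}u$. The event $R_\tau\le1/u$ contributes at most $e\,\psi_u$ to $\varphi_u$. For $i\ge1$, the event $1/(2u_i)<R_\tau\le1/u_i$ contributes at most

$$2u_i\sum_{k\ge0}e^{-uk}\,\mathbb P_x\big(\tau\ge k,\ r(X_k)\le1/u_i\big).$$

By Step 3 and the Markov property, the probability here is at most $e^{u_ik}\psi_{u_i}(x)/c_0$. Since $\sum_ke^{-uk/2}\le3/u$, we obtain

$$\varphi_u\le\frac6{c_0}\sum_{i\ge0}2^{-i}\psi_{u_i},\qquad\text{and hence}\qquad N_u(\varphi_u)\le\frac6{c_0}\sum_{i\ge0}2^{-i}N_{u_i}(\psi_{u_i}).$$

By Eq. (11) and a change of variables, the function $u\mapsto N_{u_i}(\psi_{u_i})$ has norm at most $2^{i/2}\sqrt{3W}$ in $L^2(0,1)$. Minkowski's inequality gives

$$\mathbb E[Y_{AMCS}^2]^{1/2}\le\frac{6\sqrt{3W}}{c_0}\sum_{i\ge0}2^{-i/2}.\qquad\square$$

### F Proof of Lemma 5

*Second moment.* By mass transport,

$$\mathbb E[Y_{AMCS}^2]=\mathbb E[w(X_0)\bar w(C)]\ge b^3\,\mathbb E\big[1/|C|\ \big|\ X_0\in D_2\big].\tag{12}$$

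Let $L_j$ be the length of the longest uncut block of corridor points ending at $j$, with $L_j=0$ if $X_j\notin D_1$. Let $L$ have the law of $L_0$ given $X_0\in D_1$. For $k\ge1$, the event $L_0=k+1$ implies $L_{-1}=k$. By stationarity, $\mathbb P(L=k)$ is therefore nonincreasing in $k\ge1$.

Also $\mathbb E[L]\le b\kappa$, so $\mathbb P(L\le2b\kappa)\ge1/2$. Together these facts give

$$\mathbb P(L\le y)\ge\frac{\lfloor y\rfloor}{4b\kappa}\ge\frac y{8b\kappa}\qquad(1\le y\le2b\kappa).$$

Now condition on $X_0\in D_2$. The probability of leaving the corridor does not depend on the past, so $L_{-1}$ has the law of $L$. Let $i$ be the last negative index with $X_i\in D_0$. Let $U_-$ count the indices $j\le i$ in the cluster of $i$, and let $U_+$ count the indices $j\ge1$ in the cluster of $1$. Then

$$|C|\le L_{-1}+1+U_-+U_+.$$

Condition further on $i$, on $X_{i+1},\dots,X_0$, and on the cuts between these points. This determines $L_{-1}$, while $X_i$ and $X_1$ remain uniform on $D_0$. By the Markov property, $U_-$ and $U_+$ each have conditional mean at most $\kappa/(1-\eta)\le2\kappa$. By Jensen's inequality and $\kappa\ge1$, the conditional expectation in Eq. (12) is at least

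$$\mathbb E\Big[\frac1{L+5\kappa}\Big]=\int_0^\infty\frac{\mathbb P(L\le y)}{(y+5\kappa)^2}dy\ge\int_{5\kappa}^{2b\kappa}\frac{y}{8b\kappa}\cdot\frac{dy}{4y^2}=\frac{\log(2b/5)}{32\,b\kappa}.$$

*Variance.* Define

$$\zeta(x)=\mathbb I\{x\notin D_0\}-\eta,\qquad a(x,x')=\mathbb I\{x\in D_0\}\,\frac{\mathbb I\{x'\notin D_0\}-\theta}{1-\theta}.$$

Checking whether each point lies in $D_0$ shows that

$$\zeta(x)+a(x,x')=\zeta(x')+a(x',x).\tag{13}$$

Let $Q$ be $\zeta(X_0)$ plus the sum of $a(x,x')$ over all $|C|+1$ moves $x\to x'$ proposed by the two chains, including the rejected ones.

Both $K_+$ and $K_-$ leave $D_0$ with probability $\theta$. The summands are thus bounded martingale increments, each with conditional variance at most $\theta/(1-\theta)\le4b^{-3}$. Optional stopping gives

$$\mathbb E[Q\mid X_0]=\zeta(X_0),\qquad\mathbb E[Q]=0,\qquad\mathbb E[Q^2]\le\eta+\frac{4(\kappa+1)}{b^3}\le\frac2b+\frac{8\kappa}{b^3}.$$

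By Eq. (13), $Q$ does not change when the starting index moves within its cluster. Mass transport, applied to the positive and negative parts of $Q$, gives

$$\mathbb E[Y_{AMCS}\,Q]=\mathbb E[w(X_0)Q]=\mathbb E[w(X_0)\zeta(X_0)]=1-\eta\ge\tfrac12 .$$

By Cauchy–Schwarz, $\mathbb V(Y_{AMCS})\ge1/(4\,\mathbb E[Q^2])$, which is the second bound. $\square$
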